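# Optimal Rates of Asymptotic Regularity for Uniformly Continuous Pseudocontractions in $q$-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudocontractive self-map of a closed convex subset of a real Banach space $E$. Suppose that $I-T$ has a concave modulus of continuity $\omega(t)\ge t$, and that a fixed point is known to lie within distance $R$ of the starting point. An explicit iteration is constructed which evaluates $T$ once per step, uses no resolvent or projection, and is not given $\omega$. If $E$ is $q$-uniformly smooth, for instance $L_p$ with $1<p<\infty$, the iterates converge strongly to a fixed point and satisfy $\|x_n-Tx_n\|\le C\omega(R/n)$. In an arbitrary Banach space, a variant satisfies this estimate with an additional factor $\log^2(n+1)$. In no infinite-dimensional Banach space can the order $\omega(R/n)$ be improved by a deterministic process whose bound holds at every point of evaluation and is uniform in the domain. In $\ell_1$, no deterministic process improves it even if only the final point is judged.

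## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$, let $T:K\to K$ be *pseudocontractive* (defined below), and put $A=I-T$. We study the problem

$$\text{find } x\in K \text{ such that } Ax=0. \tag{1.1}$$

For $K=E$, this is the problem of finding a zero of an accretive operator or, in a Hilbert space, of a monotone operator.

The proximal point algorithm approaches (1.1) by solving a nonlinear equation at each step. Chidume and Djitté [1] asked for a strongly convergent process free of such subproblems. They studied the recursion

$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1), \tag{1.2}$$

which goes back to Bruck [2], and obtained the following result.

**Theorem CD** (Chidume and Djitté [1]). *Let $E$ be 2-uniformly smooth, and let $A:E\to E$ be $m$-accretive, bounded on bounded sets, and have a zero. Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\downarrow0$, $\lambda_n=o(\theta_n)$, $\sum\lambda_n\theta_n=\infty$, $\sum\lambda_n^2<\infty$ and $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$. There is $\gamma_0>0$ such that (1.2) converges strongly to a zero of $A$ whenever $\lambda_n\le\gamma_0\theta_n$ for all $n$.*

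Their principal applications concern *uniformly continuous* accretive operators and pseudocontractions. The theorem gives no error estimate, and $\gamma_0$ depends on the operator. The error that can be observed in a computation is the residual $\|Ax_n\|=\|x_n-Tx_n\|$, and a bound on its decay is called a *rate of asymptotic regularity*. Two questions arise.

(Q1) For a given modulus of continuity, what is the best rate of asymptotic regularity of a process that only evaluates $A$ at its iterates?

(Q2) Can one strongly convergent process attain that rate for all moduli at once?

For nonexpansive $T$, the answer to Q1 is $1/n$. Halpern's iteration [3] has this rate (Sabach and Shtern [4], Lieder [5]), and matching lower bounds were proved by Contreras and Cominetti [6] and by Park and Ryu [7]. The same rate holds for Lipschitz monotone operators on Hilbert spaces; see Diakonikolas [8], up to a logarithm, and Yoon and Ryu [9]. For that class, recursions of the form (1.2) have recently been shown to give $O(n^{-1/2})$ [10, 11].

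For Lipschitz pseudocontractions in general Banach spaces, asymptotic regularity of (1.2) is due to Chidume and Zegeye [12]. Körnlein and Kohlenbach [13] extracted explicit rates from their argument. Further quantitative results on (1.2), in the form of rates of metastability, are in [14, 15].

For $\nu$-Hölder variational inequalities in finite dimensions, Dang and Lan [16] obtained the order $n^{-\nu/2}$ for the strong gap at the best extragradient iterate. The order $n^{-(1+\nu)/2}$ is known for the weak gap at an averaged point [17], which is a different criterion. We know of no earlier answer to Q1 for a non-Lipschitz modulus, even in a Hilbert space.

The purpose of this paper is to answer both questions in all $q$-uniformly smooth spaces. Let $\omega$ be a modulus for $A$, and let $R$ be a known bound for the distance from the starting point to a solution.

(i) In a $q$-uniformly smooth space, one explicit process, independent of $\omega$, converges strongly and satisfies $\|Ax_n\|\le C\omega(R/n)$ for every $n$ (Theorem 3.1(a)). For $\nu$-Hölder maps, this is $O(n^{-\nu})$.

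(ii) With other weights, the process satisfies $\|Ax_n\|\le C\omega(R/n)\log^2(n+1)$ in *every* Banach space (Theorem 3.1(b)).

(iii) For every modulus and every infinite-dimensional Banach space, no deterministic process has a bound $o(\omega(R/n))$ that is valid at all its points of evaluation and uniform in $K$ (Theorem 4.1). In a Hilbert space, $K$ may be taken to be the whole space.

(iv) In $\ell_1$, the lower bound holds even for deterministic methods that use arbitrary auxiliary evaluations (Theorem 4.2). Thus (ii) is optimal up to its logarithmic factor among all deterministic methods that work in every Banach space.

The process is obtained from (1.2) by adding $O(\log n)$ moving anchors, which average the past iterates over dyadic time scales. The fixed anchor is the device of Halpern and Bruck. Regularization at many scales is related to the recursive regularization of Allen-Zhu [18] and to its adaptations to stochastic Lipschitz monotone problems [19, 20]. Here the anchors all move simultaneously, and the proof bounds their speeds by induction from the slowest to the fastest. The lower bounds use the resisting oracle of Nemirovski and Yudin [21]. The first starts from a shift-type example like those in [6, 7] and truncates it so as to impose an arbitrary modulus.

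We end the introduction with the definitions. A map $A:K\to E$ is *accretive* if

$$\|x-y\|\le\|x-y+t(Ax-Ay)\|\qquad(x,y\in K,\ t>0), \tag{1.3}$$

and $T$ is *pseudocontractive* if $I-T$ is accretive. Nonexpansive maps are pseudocontractive.

A *modulus* is a continuous, increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. We say that $A$ *has modulus* $\omega$ if

$$\|Ax-Ay\|\le\omega(\|x-y\|)\qquad(x,y\in K).$$

Every uniformly continuous map on a convex set has a modulus. Indeed, its usual modulus of continuity is finite and subadditive, so one may add $t$ to its least concave majorant.

## 2. Preliminaries

By concavity, every modulus satisfies

$$\omega(Lt)\le L\omega(t)\qquad(L\ge1,\ t\ge0). \tag{2.1}$$

Let $1<q\le2$. A Banach space is *$q$-uniformly smooth* if its modulus of smoothness is $O(\tau^q)$. The spaces $L_p$ and $\ell_p$, $1<p<\infty$, have this property with $q=\min\{p,2\}$. In such a space, $j_q(x)$ denotes the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. Condition (1.3) is then equivalent to $\langle Ax-Ay,j_q(x-y)\rangle\ge0$.

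**Theorem 2.1** (Xu [22]). *If $E$ is $q$-uniformly smooth, there is $d\ge1$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+d\|y\|^q\qquad(x,y\in E). \tag{2.2}$$

**Lemma 2.2.** *Suppose that (2.2) holds and that $\langle g,j_q(x)\rangle\ge0$. Then, for every $p\in E$,*

$$\|x+p-g\|^q\le\|x+p\|^q+d\|p-g\|^q.$$

*Proof.* Apply (2.2) with $y=p-g$ and discard the term $-q\langle g,j_q(x)\rangle$. By convexity, $\|x\|^q+q\langle p,j_q(x)\rangle\le\|x+p\|^q$. □

The next two results concern resolvents, which will appear only in the proofs.

**Lemma 2.3** (Deimling [23]). *Let $K$ be a nonempty closed convex subset of a Banach space, let $T:K\to K$ be a continuous pseudocontraction, and let $A=I-T$. For $y\in K$ and $t>0$, the equation $z+tAz=y$ has a unique solution $z=J_ty\in K$.*

By (1.3), $J_t$ is nonexpansive. It fixes every zero of $A$.

**Theorem 2.4** (Reich [24], Morales and Jung [25]). *If, in Lemma 2.3, the space is uniformly smooth and $T$ has a fixed point, then for each $u\in K$ the strong limit $Qu=\lim_{t\to\infty}J_tu$ exists and is a fixed point of $T$.*

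## 3. Approximation of Fixed Points and Zeros of Uniformly Continuous Operators

We use one of two choices of parameters.

**(S)** The space $E$ is $q$-uniformly smooth, $1<q\le2$, with constant $d$ in (2.2). Let $m\ge2$ be the least integer such that

$$1500\,d^{1/q}\sum_{i>m}2^{-i(q-1)/(2q)}\le1. \tag{3.1}$$

**(G)** The space $E$ is arbitrary. Put $q=1$ and $m=2$.

In both cases, let $\mu_i=2^{-m-i}$ for $i\ge1$.

*Algorithm.* Given $u\in K$ and $R>0$, set $x_1=y_1=u$ and $\rho_1=\max\{\|Au\|,5R\}$. At stage $s=1,2,\dots$, put

$$\alpha=\mu_{s+1},\qquad h=h_s=\alpha R,\qquad \lambda=\frac{40h}{\rho_s},\qquad \ell=\frac5\alpha,$$

and, for $1\le i\le s$, put

$$a_i=\mu_i^{(q+1)/2}\ \text{ in case (S)},\qquad a_i=\frac{\mu_i}{2s}\ \text{ in case (G)}.$$

Starting from $w_0=u_0^1=\dots=u_0^s=y_s$, compute

$$\begin{aligned}
w_{k+1}&=w_k-\lambda Aw_k-\alpha(w_k-u)-\sum_{i=1}^sa_i(w_k-u_k^i),\\
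u_{k+1}^i&=u_k^i-\alpha(u_k^i-u)+\mu_i(w_k-u_k^i),\qquad 1\le i\le s.
\end{aligned} \tag{3.2}$$

Stop at the first index $\kappa\ge1$ for which $\|Aw_\kappa\|>2\rho_s$ or $\kappa=\ell$. Call the stage *successful* if

$$\kappa=\ell,\qquad \|Aw_\ell\|\le\rho_s/2,\qquad \|w_\ell-u\|\le4R. \tag{3.3}$$

After a successful stage, set $y_{s+1}=w_\ell$ and $\rho_{s+1}=\rho_s/2$. Otherwise, set $y_{s+1}=y_s$ and $\rho_{s+1}=\rho_s$. In either case, append to the sequence $\{x_n\}$ the points $w_1,\dots,w_\kappa$, followed by $\ell-\kappa$ copies of $y_s$.

The copies serve only to fix the length of each stage. Every point at which $A$ is evaluated is a term of $\{x_n\}$, including the points of unsuccessful stages.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real Banach space $E$. Let $T:K\to K$ be a pseudocontraction such that $A=I-T$ has modulus $\omega$. Let $u\in K$ and $R>0$, and suppose that $T$ has a fixed point $x^*$ with $\|u-x^*\|\le R$. Then the Algorithm generates a sequence in $K$ with the following properties.*

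*(a) In case (S), $\{x_n\}$ converges strongly to the fixed point $Qu$, and*

$$\|x_n-Tx_n\|\le C\,\omega(R/n)\qquad(n\ge1),$$

*where $C$ depends only on $q$ and $d$.*

*(b) In case (G), there is an absolute constant $C$ such that*

$$\|x_n-Tx_n\|\le C\,\omega(R/n)\log^2(n+1)\qquad(n\ge1).$$

*Proof.* Fix a stage $s$. Sums over $i$ run from $1$ to $s$ unless otherwise indicated. In both cases,

$$\sum_i\frac{a_i}{\mu_i}\le\frac12,\qquad \mu_i\le\frac18,\qquad\alpha\le\frac1{16},\qquad c:=1-\alpha-\sum_ia_i\ge\frac78. \tag{3.4}$$

The step $\lambda$ is at most $1/2$ at the first stage and never increases. Hence

$$w_{k+1}=(c-\lambda)w_k+\lambda Tw_k+\alpha u+\sum_ia_iu_k^i$$

is a convex combination. So is $u^i_{k+1}$, and all the points lie in $K$. By construction,

$$\lambda\|Ay_s\|\le40h,\qquad \|y_s-u\|\le4R,\qquad \lambda\|Aw_k\|\le80h\quad(0\le k<\kappa). \tag{3.5}$$

*Step 1.* We prove that

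$$\|w_{k+1}-w_k\|\le320h\qquad(0\le k<\kappa). \tag{3.6}$$

Put $f_k=\lambda Aw_k+\sum_ia_i(w_k-u_k^i)$. From (3.2),

$$w_{k+1}-u_{k+1}^i=(1-\alpha-\mu_i)(w_k-u_k^i)-f_k,\qquad w_{k+1}-u=(1-\alpha)(w_k-u)-f_k.$$

Suppose that $\mu_i\|w_k-u_k^i\|\le160h$ for all $i$ and that $\alpha\|w_k-u\|\le160h$. These bounds hold for $k=0$. By (3.4) and (3.5), they imply $\|f_k\|\le160h$, and the two identities then give the same bounds at $k+1$. Since $w_{k+1}-w_k=-\alpha(w_k-u)-f_k$, (3.6) follows.

*Step 2.* We compare one step of (3.2) with an implicit step. Put

$$\eta=250\,d^{1/q}h\ \text{ in case (S)},\qquad \eta=320\,\lambda\omega(h)\ \text{ in case (G)}.$$

Suppose that $z,z',v,v^1,\dots,v^s\in K$ satisfy

$$z'+\lambda Az'=cz+\alpha v+\sum_ia_iv^i,\qquad \|z'-z\|\le45h,\qquad \lambda\|Az'\|\le77h. \tag{3.7}$$

We show that, for $k<\kappa$,

$$\|w_{k+1}-z'\|^q\le c\|w_k-z\|^q+\alpha\|u-v\|^q+\sum_ia_i\|u_k^i-v^i\|^q+\eta^q. \tag{3.8}$$

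In case (S), put $g=\lambda(Aw_k-Az')/c$. Then

$$w_{k+1}-z'=c(w_k-z-g)+\alpha(u-v)+\sum_ia_i(u_k^i-v^i).$$

By accretivity, Lemma 2.2 applies with $x=w_k-z'$ and $p=z'-z$. Moreover,

$$\|p-g\|\le45h+\tfrac87(80h+77h)\le250h.$$

Thus $\|w_k-z-g\|^q\le\|w_k-z\|^q+\eta^q$, and convexity of $\|\cdot\|^q$ gives (3.8).

In case (G), (1.3) shows that $\|w_{k+1}-z'\|$ is at most the norm of

$$\begin{aligned}
w_{k+1}-z'+\lambda(Aw_{k+1}-Az')={}&c(w_k-z)+\alpha(u-v)+\sum_ia_i(u_k^i-v^i)\\
&+\lambda(Aw_{k+1}-Aw_k).
\end{aligned}$$

The last term has norm at most $\eta$, by (3.6) and (2.1). This proves (3.8) with $q=1$.

*Step 3.* Let $G_s=2^{m+1}$ in case (S) and $G_s=6000s^2$ in case (G). We prove that stage $s$ is successful whenever

$$\rho_s\ge40\,G_s\,\omega(h),\qquad\text{that is,}\qquad \lambda\omega(h)\le h/G_s. \tag{3.9}$$

Assume (3.9). Write $a_{s+1}=\alpha$, and put $\delta_j=\eta a_j^{-1/q}$ for $1\le j\le s+1$. Then

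$$6\sum_{j=1}^{s+1}\mu_j\delta_j\le h. \tag{3.10}$$

In case (S), this follows from (3.1), because $\mu_ja_j^{-1/q}\le\mu_j^{(q-1)/(2q)}$. In case (G), the left side equals $1920(2s^2+1)\lambda\omega(h)$, and (3.9) applies. The term $j=s+1$ of (3.10) gives $\eta^q\le\alpha R^q$.

We first locate the iterates. Let $D_k$ be the largest of the numbers $\|w_k-x^*\|^q$ and $\|u_k^i-x^*\|^q$, $1\le i\le s$. Apply (3.8) with all the points in (3.7) equal to $x^*$, and apply convexity to the second line of (3.2). This gives

$$D_{k+1}\le(1-\alpha)D_k+2\alpha R^q,\qquad D_0\le(5R)^q. \tag{3.11}$$

Hence all $w_k$ and $u_k^i$, $k\le\kappa$, lie in the closed ball $B(x^*,5R)$.

For each $j\in\{1,\dots,s+1\}$, define the *comparison sequences of level $j$* as follows. Start from $z_0=v_0^i=y_s$ and, for $k<\kappa$, set

$$\begin{aligned}
z_{k+1}&=J_\lambda\Big(cz_k+\alpha u+\sum_ia_iv_k^i\Big),\\
v_{k+1}^i&=(1-\alpha-\mu_i)v_k^i+\alpha u+\mu_iz_k&&(i<j),\\
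v_{k+1}^i&=u_{k+1}^i&&(i\ge j).
\end{aligned} \tag{3.12}$$

Thus the fast anchors follow $z_k$, while the slow anchors are those of the actual process. All these points lie in $K\cap B(x^*,5R)$, and therefore within $6R$ of $u$. Put

$$\sigma_k=44h(1-\alpha)^k,\qquad S_j=6\sum_{l=j+1}^{s+1}\mu_l\delta_l\le h,$$

and consider the assertion

$$\|u_{k+1}^i-u_k^i\|\le\sigma_k+S_j\qquad(j\le i\le s,\ 0\le k<\kappa). \tag{$P_j$}$$

*Claim.* If $(P_j)$ holds, then the comparison sequences of level $j$ satisfy, for all $1\le i\le s$,

$$\|z_{k+1}-z_k\|\le\sigma_k+S_j,\qquad \|v_{k+1}^i-v_k^i\|\le\sigma_k+S_j\qquad(k<\kappa), \tag{3.13}$$

$$\|w_k-z_k\|\le\delta_j,\qquad \|u_k^i-v_k^i\|\le\delta_j\qquad(k\le\kappa), \tag{3.14}$$

$$\lambda\|Az_{k+1}\|\le\tfrac32\sigma_k+11h\qquad(k<\kappa). \tag{3.15}$$

We prove (3.13) by induction on $k$. For the anchors with $i\ge j$, it is the hypothesis $(P_j)$. For $k=0$, (1.3) and (3.5) give

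$$\|z_1-y_s\|\le\|z_1-y_s+\lambda(Az_1-Ay_s)\|=\|\alpha(y_s-u)+\lambda Ay_s\|\le44h.$$

Also, $\|v_1^i-v_0^i\|\le4h$. Now assume (3.13) at $k$, where $k+1<\kappa$, and subtract consecutive equations in (3.12). The terms $\alpha u$ cancel, the remaining coefficients are nonnegative with sum $1-\alpha$, and $J_\lambda$ is nonexpansive. So the next increments of $z$ and of $v^i$, $i<j$, have norm at most

$$(1-\alpha)(\sigma_k+S_j)\le\sigma_{k+1}+S_j.$$

This proves (3.13).

We prove (3.14) and (3.15) together. The inequalities (3.14) are trivial for $k=0$. Assume that they hold at some $k<\kappa$. For $i<j$,

$$\mu_i\|z_k-v_k^i\|=\|v_{k+1}^i-v_k^i+\alpha(v_k^i-u)\|\le\sigma_k+7h.$$

For $i\ge j$, the same computation with (3.2) gives $\mu_i\|w_k-v_k^i\|\le\sigma_k+7h$. In addition, $\sum_{j\le i\le s}a_i\le\mu_j$ by (3.4). From the identity

$$\lambda Az_{k+1}=-(z_{k+1}-z_k)-\alpha(z_k-u)-\sum_ia_i(z_k-v_k^i)$$

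and (3.10), we therefore obtain

$$\lambda\|Az_{k+1}\|\le(\sigma_k+h)+6h+\tfrac12(\sigma_k+7h)+\mu_j\delta_j\le\tfrac32\sigma_k+11h.$$

This is (3.15). Since $\sigma_k\le44h$, (3.7) holds with $z=z_k$, $z'=z_{k+1}$, $v=u$ and $v^i=v_k^i$. The terms with $i\ge j$ in (3.8) vanish, so

$$\|w_{k+1}-z_{k+1}\|^q\le\Big(c+\sum_{i<j}a_i\Big)\delta_j^q+\eta^q\le(1-a_j)\delta_j^q+\eta^q=\delta_j^q.$$

Finally, for $i<j$, the vector

$$u_{k+1}^i-v_{k+1}^i=(1-\alpha-\mu_i)(u_k^i-v_k^i)+\mu_i(w_k-z_k) \tag{3.16}$$

has norm at most $\delta_j$. Thus (3.14) holds at $k+1$, and the Claim is proved.

We now descend through the levels. The assertion $(P_{s+1})$ is empty. Suppose that $(P_j)$ holds for some $j\ge2$. By (3.14) and (3.16), the increments of $u^{j-1}$ and $v^{j-1}$ differ in norm by at most

$$(\alpha+2\mu_{j-1})\delta_j\le6\mu_j\delta_j=S_{j-1}-S_j.$$

Together with (3.13) and $(P_j)$, this gives $(P_{j-1})$. Hence $(P_1)$ holds.

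Apply the Claim at level $1$. By (3.10), $\delta_1\le2^{m+1}h\le G_sh$. So $\lambda\omega(\delta_1)\le h$, by (2.1) and (3.9). Therefore

$$\lambda\|Aw_{k+1}\|\le\lambda\|Az_{k+1}\|+\lambda\omega(\delta_1)\le\tfrac32\sigma_k+12h\qquad(k<\kappa).$$

The right side is at most $78h<2\lambda\rho_s$, so $\kappa=\ell$. Since $\sigma_{\ell-1}\le44e^{-4}h\le h$, we also have $\lambda\|Aw_\ell\|\le14h<\lambda\rho_s/2$. Finally, (3.11) gives

$$D_\ell\le(25e^{-5}+2)R^q\le(3R)^q,$$

whence $\|w_\ell-u\|\le4R$. All the conditions (3.3) hold.

*Step 4.* We derive the rates. We first show that

$$\rho_s\le80\,G_s\,\omega(h_s)\qquad(s\ge1). \tag{3.17}$$

Since $\|Au\|\le\omega(R)$ and $R\le\omega(R)$,

$$\rho_1\le5\omega(R)\le5\cdot2^{m+2}\omega(h_1)\le10\,G_1\omega(h_1).$$

Note that $G_s\le G_{s+1}$ and $\omega(h_s)\le2\omega(h_{s+1})$. A successful stage halves $\rho_s$, and so preserves (3.17). After an unsuccessful stage, Step 3 gives

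$$\rho_{s+1}=\rho_s<40\,G_s\omega(h_s)\le80\,G_{s+1}\omega(h_{s+1}).$$

This proves (3.17).

Let $x_n$ be a term appended at stage $s$. By the stopping rule, (3.6), and $G_s\ge8$,

$$\|Ax_n\|\le2\rho_s+\omega(320h_s)\le200\,G_s\,\omega(h_s).$$

The lengths of the stages double, so $2^s\le n\le10/\mu_{s+1}$. Hence $h_s\le10R/n$ and

$$\|Ax_n\|\le2000\,G_s\,\omega(R/n),\qquad s\le\log_2n.$$

Together with $\|Ax_1\|\le\omega(R)$, this proves the estimates in (a) and (b).

*Step 5.* We prove strong convergence in case (S). By (3.17), $\rho_s\to0$. In particular, infinitely many stages are successful.

At any stage $s$, successful or not, put

$$\beta=1+\sum_i\frac{a_i}{\mu_i+\alpha},\qquad t_s=\frac{\lambda}{\alpha\beta},\qquad \bar z=J_{t_s}u,\qquad \bar v^i=\frac{\mu_i\bar z+\alpha u}{\mu_i+\alpha}.$$

Here $1\le\beta\le3/2$, so $t_s=40R/(\beta\rho_s)\to\infty$. By Theorem 2.4, $\bar z\to Qu$ as $s\to\infty$. We have $\|\bar z-u\|\le2R$ and $\lambda A\bar z=-\alpha\beta(\bar z-u)$. Consequently $\lambda\|A\bar z\|\le3h$, and

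$$\bar z+\lambda A\bar z=c\bar z+\alpha u+\sum_ia_i\bar v^i,\qquad \bar v^i=(1-\alpha-\mu_i)\bar v^i+\alpha u+\mu_i\bar z.$$

Thus (3.8) applies with $z=z'=\bar z$, $v=u$ and $v^i=\bar v^i$. By convexity,

$$\|u_{k+1}^i-\bar v^i\|^q\le(1-\alpha-\mu_i)\|u_k^i-\bar v^i\|^q+\mu_i\|w_k-\bar z\|^q.$$

Multiply these inequalities by $a_i/\mu_i$ and add them to (3.8). The quantity

$$V_k=\|w_k-\bar z\|^q+\sum_i\frac{a_i}{\mu_i}\|u_k^i-\bar v^i\|^q$$

then satisfies $V_{k+1}\le(1-\alpha)V_k+\eta^q$. It follows that

$$\|w_k-\bar z\|\le(1-\alpha)^{k/q}V_0^{1/q}+\eta\alpha^{-1/q}.$$

The last term is a constant multiple of $\alpha^{1-1/q}$ and tends to zero as $s\to\infty$. By Minkowski's inequality,

$$V_0^{1/q}\le\tfrac32\|y_s-\bar z\|+2R\Big(\sum_i\mu_i^{(q-1)/2}(\alpha/\mu_i)^q\Big)^{1/q}.$$

The last sum tends to zero by dominated convergence. Hence there are numbers $\varepsilon_s\to0$ such that

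$$\|w_k-Qu\|\le\tfrac32(1-\alpha)^{k/q}\|y_s-Qu\|+\varepsilon_s\qquad(0\le k\le\kappa). \tag{3.18}$$

Since $\frac32e^{-5/2}<\frac12$, each successful stage gives $\|y_{s+1}-Qu\|\le\frac12\|y_s-Qu\|+\varepsilon_s$. The other stages leave $y_s$ unchanged. So $y_s\to Qu$, and (3.18) shows that $x_n\to Qu$. □

**Corollary 3.2.** *Let $E$ be $q$-uniformly smooth. Let $A:E\to E$ be accretive with modulus $\omega$, and suppose that it has a zero within distance $R$ of $u$. Then the Algorithm, with choice (S), converges strongly to a zero of $A$, and $\|Ax_n\|\le C\omega(R/n)$. In particular, this holds for uniformly continuous monotone operators on a Hilbert space, with an absolute constant $C$.*

*Proof.* Take $K=E$ and $T=I-A$. In a Hilbert space, $q=2$ and $d=1$. □

**Corollary 3.3.** *Let $K$ be a closed convex subset of $L_p$ or $\ell_p$, $1<p<\infty$. Let $T:K\to K$ be a pseudocontraction with $\|Tx-Ty\|\le M\|x-y\|^\nu$, $0<\nu\le1$, and with a fixed point within distance $R$ of $u\in K$. Then the Algorithm, with choice (S), converges strongly to a fixed point, and*

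$$\|x_n-Tx_n\|\le C_p\big(M(R/n)^\nu+R/n\big).$$

*Neither $M$ nor $\nu$ is used by the Algorithm.*

*Proof.* The operator $I-T$ has modulus $t+Mt^\nu$. □

## 4. Optimality of the Rate

Let $K$ be a closed linear subspace of $E$. Denote by $\mathcal A(K,\omega,R)$ the class of accretive operators $A:K\to K$ that have modulus $\omega$ and a zero of norm at most $R$. For such $A$, the map $T=I-A$ satisfies the hypotheses of Theorem 3.1 with $u=0$.

A *deterministic process on $K$* consists of a point $x_1\in K$ and arbitrary rules

$$x_{n+1}=\Phi_n(Ax_1,\dots,Ax_n)\in K.$$

The rules may depend on $K$, $\omega$ and $R$. They need not be continuous, and they need not stay in the span of the earlier data. The Algorithm of Section 3 and the recursion (1.2) are examples.

**Theorem 4.1.** *Let $E$ be an infinite-dimensional real Banach space, let $\omega$ be a modulus, and let $R>0$. Let $\{r_n\}$ be nonnegative numbers. Suppose that on every finite-dimensional subspace $K\subset E$ there is a deterministic process such that*

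$$\|Ax_n\|\le r_n\qquad\text{for all }n\ge1\text{ and all }A\in\mathcal A(K,\omega,R). \tag{4.1}$$

*Then*

$$\limsup_{n\to\infty}\frac{r_n}{\omega(R/n)}\ge\frac1{128}.$$

*If $E$ is a Hilbert space, the same conclusion holds when (4.1) is assumed only for $K=E$.*

*Proof.* Write $\omega_n=\omega(R/n)$. Suppose, to the contrary, that $r_n\le\gamma\omega_n$ for $n\ge n_0$, where $0<\gamma<1/128$. Put $b_n=2\gamma\omega_n$ for $n\ge n_0$. For $n<n_0$, let $b_n$ be a constant so large that $\{b_n\}$ is nonincreasing and $b_n>r_n$ for all $n$.

The inverse $\psi=\omega^{-1}$ is convex and vanishes at $0$, so $\psi(t)/t$ is nondecreasing. The numbers

$$\tau_n=\psi(8b_n)/b_n$$

are therefore positive and nonincreasing. Fix $N\ge n_0$ and put $\Lambda=\sum_{n\le N}\tau_n$. In Steps 1–3 we prove that

$$2b_N\Lambda>R. \tag{4.2}$$

*Step 1.* We construct an operator on $\mathbb R^N$, with Euclidean norm $|\cdot|$. Define a compact convex set $\Omega$, a linear map $W$ and a vector $\xi^*$ by

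$$\Omega=\Big\{g:\sum_{l\ge k}g_l^2\le b_k^2\ \text{ for }1\le k\le N\Big\},$$

$$(Wg)_k=\sqrt{\tau_k}\sum_{l\le k}\sqrt{\tau_l}\,g_l,\qquad \xi_k^*=\frac R2\sqrt{\frac{\tau_k}{\Lambda}}.$$

Then $|\xi^*|=R/2$ and

$$\langle Wg,g\rangle=\frac12\sum_k\tau_kg_k^2+\frac12\Big(\sum_k\sqrt{\tau_k}\,g_k\Big)^2.$$

Thus $W$ is strongly monotone. For each $\xi\in\mathbb R^N$, there is consequently exactly one $g=B\xi\in\Omega$ such that

$$\langle\xi-\xi^*-Wg,\ g'-g\rangle\le0\qquad(g'\in\Omega). \tag{4.3}$$

Clearly $B\xi^*=0$. Put $\Delta=B\xi-B\xi'$. Adding two instances of (4.3) gives

$$\langle\xi-\xi',\Delta\rangle\ge\frac12\sum_k\tau_k\Delta_k^2. \tag{4.4}$$

So $B$ is monotone and Lipschitz with constant $2/\tau_N$. We show that, in addition,

$$|B\xi-B\xi'|\le\tfrac12\omega(|\xi-\xi'|). \tag{4.5}$$

Let $D=|\Delta|>0$. Since $D\le2b_1$, there is a largest $k\le N$ with $4b_k\ge D$. By the definition of $\Omega$, we have $\sum_{l>k}\Delta_l^2\le D^2/4$. Also, $8b_k\ge2D$ implies $\tau_k\ge4\psi(2D)/D$. Hence (4.4) gives

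$$|\xi-\xi'|\,D\ge\tfrac38\tau_kD^2\ge D\,\psi(2D),$$

which is (4.5).

*Step 2.* We determine $B\xi$ when its norm is small. Let $n\le N$, and suppose that $\xi_k=0$ for all $k\ge n$. The vector $\hat g=W^{-1}(\xi-\xi^*)$ satisfies

$$\sum_{l\le k}\sqrt{\tau_l}\,\hat g_l=-\frac R{2\sqrt\Lambda}\qquad(n\le k\le N).$$

By subtraction and the Cauchy–Schwarz inequality,

$$\hat g_k=0\quad(k>n),\qquad |\hat g|\ge\frac R{2\Lambda}. \tag{4.6}$$

*Claim.* If $|B\xi|<b_n$, then $B\xi=\hat g$.

Let $g=B\xi$. The first $n$ inequalities defining $\Omega$ are strict at $g$, and the others do not involve $g_1,\dots,g_n$. So these coordinates may be varied slightly, in either direction, without leaving $\Omega$. By (4.3), the first $n$ coordinates of $\xi-\xi^*-Wg$ vanish. Since $W$ is lower triangular and invertible, $g_k=\hat g_k$ for $k\le n$. By (4.6), $\hat g$ is a truncation of $g$, so $\hat g\in\Omega$. It satisfies (4.3), and uniqueness proves the Claim.

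*Step 3.* We transfer $B$ to $E$. Choose $0<\delta\le1/4$ such that $r_n+\delta R<b_n$ for all $n\le N$. Put $L=2/\tau_N+\delta$, and choose $0<\varepsilon\le1/2$ such that

$$(1+\varepsilon)^2(1-\delta^2/L^2)\le1. \tag{4.7}$$

By Dvoretzky's theorem [26], $E$ has a subspace $K$ of dimension $2N$ with a Euclidean norm $|\cdot|$ satisfying

$$|x|\le\|x\|\le(1+\varepsilon)|x|\qquad(x\in K).$$

For the last assertion of the theorem, take instead $K=E$ with its own norm. Inner products and adjoints below refer to $|\cdot|$.

For any linear isometry $U:\mathbb R^N\to(K,|\cdot|)$, the operator

$$A_U=UBU^*+\delta I$$

belongs to $\mathcal A(K,\omega,R)$. We check the three requirements.

First, in the Euclidean norm, $A_U$ is $\delta$-strongly monotone and $L$-Lipschitz. Hence $I-(\delta/L^2)A_U$ is a Euclidean contraction with constant $(1-\delta^2/L^2)^{1/2}$. By (4.7), it is nonexpansive for $\|\cdot\|$. So $A_U$ is accretive in $E$.

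Second, (4.5) gives

$$\|A_Ux-A_Uy\|\le\tfrac34\omega(\|x-y\|)+\tfrac14\|x-y\|\le\omega(\|x-y\|).$$

Third, the contraction has a fixed point $\bar x$, which is a zero of $A_U$. Monotonicity of $B$ gives

$$\langle UBU^*x,\ x-U\xi^*\rangle\ge0\qquad(x\in K). \tag{4.8}$$

At $x=\bar x$, this yields $|\bar x|\le R/2$, and so $\|\bar x\|\le R$.

Inequality (4.8) also implies

$$|BU^*x|\le|UBU^*x+\delta(x-U\xi^*)|\le\|A_Ux\|+\delta R. \tag{4.9}$$

Now take a process on $K$ satisfying (4.1), and feed it the following answers. When it presents $x_n$, $n\le N$, choose a Euclidean unit vector $e_n\in K$ orthogonal to $x_1,\dots,x_n$ and to $e_1,\dots,e_{n-1}$. Put

$$\xi^{(n)}=(\langle x_n,e_1\rangle,\dots,\langle x_n,e_{n-1}\rangle,0,\dots,0),\qquad g^{(n)}=W^{-1}(\xi^{(n)}-\xi^*),$$

and answer $\sum_{l\le n}g_l^{(n)}e_l+\delta x_n$. After $N$ steps, define $Ug=\sum_lg_le_l$. Then $U^*x_n=\xi^{(n)}$, and by (4.6) the $n$th answer is $Ug^{(n)}+\delta x_n$.

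We show by induction that this is the actual run of the process on $A_U$. If the first $n-1$ answers are correct, then $x_n$ is the actual $n$th iterate. By (4.1) and (4.9),

$$|B\xi^{(n)}|\le r_n+\delta R<b_n.$$

The Claim gives $B\xi^{(n)}=g^{(n)}$, so the $n$th answer is correct too. At $n=N$, (4.6) yields $b_N>|g^{(N)}|\ge R/(2\Lambda)$. This is (4.2).

*Step 4.* We estimate $b_N\Lambda$ from above. For $i\ge0$, let

$$I_i=\{n:\ n_0\le n\le N,\ \ 2^i\omega_N\le\omega_n<2^{i+1}\omega_N\}.$$

Each $n\in I_i$ satisfies $n\le R/\psi(2^i\omega_N)$, so $I_i$ has at most that many elements. Since $32\gamma\le1$, convexity of $\psi$ gives, for $n\in I_i$,

$$b_N\tau_n=\frac{\omega_N}{\omega_n}\,\psi(16\gamma\omega_n)\le2^{-i}\cdot32\gamma\,\psi(2^i\omega_N).$$

Summing over $n$ and $i$, we obtain

$$b_N\Lambda\le b_N\sum_{n<n_0}\tau_n+64\gamma R.$$

Let $N\to\infty$. Since $b_N\to0$, (4.2) gives $R\le128\gamma R$. This contradicts the choice of $\gamma$. □

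The preceding proof uses the bound (4.1) at all the earlier iterates. In $\ell_1$ this is unnecessary: the points $x_1,\dots,x_{N-1}$ may be arbitrary auxiliary points, with $x_N$ regarded as the output.

**Theorem 4.2.** *Let $\omega$ be a modulus, $R>0$ and $N\ge1$. For every deterministic process on $\ell_1$, there is $A\in\mathcal A(\ell_1,\omega,R)$ such that*

$$\|Ax_n\|\ge\tfrac14\,\omega(R/N)\qquad(1\le n\le N).$$

*Proof.* Put $h=R/(2N)$, and define $F$ on $\mathbb R\times[0,\infty)$ by

$$F(t,c)=\big(\min\{t+c,\max\{t,2h\}\},\ (c-(2h-t)_+)_+\big).$$

This map transfers the amount $\min\{c,(2h-t)_+\}$ from $c$ to $t$. Both components are nondecreasing in each variable, and their sum is $t+c$. Changing one variable at a time shows that $F$ is nonexpansive for the $\ell_1$ norm. This is an instance of an observation of Crandall and Tartar [27].

Given distinct indices $i_1,\dots,i_N$, define $S:\ell_1\to\ell_1$ by

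$$c_0=h,\qquad \big((Sx)(i_k),c_k\big)=F\big(x(i_k),c_{k-1}\big)\quad(1\le k\le N),$$

leaving the other coordinates unchanged. Adding the $N$ inequalities that express the nonexpansiveness of $F$, we see that $S$ is nonexpansive. Moreover, $\|x-Sx\|=h-c_N\le h$. Hence

$$A=\frac{\omega(h)}{2h}(I-S)$$

is accretive, and

$$\|Ax-Ay\|\le\frac{\omega(h)}h\min\{\|x-y\|,h\}\le\omega(\|x-y\|).$$

The vector with entries $2h$ at $i_1,\dots,i_N$ and $0$ elsewhere is a zero of $A$ of norm $R$. So $A\in\mathcal A(\ell_1,\omega,R)$.

We choose the indices while the process runs. When it presents $x_n$, take a new index $i_n$ with $x_n(i_n)\le h$. This is possible because $x_n\in\ell_1$. In the computation of $Sx_n$ we then have $c_n=0$, so nothing is transferred to later coordinates. Thus $Ax_n$ is determined by $i_1,\dots,i_n$ and can be reported before the remaining indices are chosen. For the resulting operator and every $n\le N$,

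$$\|Ax_n\|=\tfrac12\omega(h)\ge\tfrac14\omega(R/N).\qquad\square$$

**Corollary 4.3.** *Fix $M,R>0$ and $0<\nu\le1$, and let $\omega(t)=t+Mt^\nu$. Let $N(\varepsilon)$ be the number of evaluations that a deterministic method needs to produce $x$ with $\|x-Tx\|\le\varepsilon$, in the worst case over all Banach spaces and all maps as in Theorem 3.1. There are constants $c,C>0$, depending on $M$, $R$ and $\nu$, such that for small $\varepsilon$,*

$$c\,\varepsilon^{-1/\nu}\le N(\varepsilon)\le C\,\varepsilon^{-1/\nu}\log^{2/\nu}(1/\varepsilon).$$

*Proof.* Combine Theorems 3.1(b) and 4.2. □

*Remark 4.4.* Under the parameter conditions of [1, Theorem 4.2], the recursion (1.2) cannot have a square-summable rate, even for affine maps on $\mathbb R$. Take $x_1=0$ and $Ax=\theta_N(x-1)$. Since $\theta_n$ decreases and $\lambda_n(1+\theta_n)<1$, induction gives $x_n\le1/2$ for $n\le N$. Any uniform bound therefore satisfies $r_N\ge\theta_N/2$. The conditions $\lambda_n=o(\theta_n)$ and $\sum\lambda_n\theta_n=\infty$ then force $\sum r_n^2=\infty$. In particular, those conditions exclude the rate of Corollary 3.3 whenever $\nu>1/2$.

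*Remark 4.5.* Theorem 4.1 makes no assertion about methods whose auxiliary points of evaluation are exempt from (4.1). Theorem 4.2 covers such methods, but only in $\ell_1$. Both theorems concern deterministic processes.

*Remark 4.6.* Theorem 3.1(b) does not assert convergence of the iterates, and it yields $\|Ax_n\|\to0$ only when $\omega(t)\log^2(1/t)\to0$ as $t\to0$. Its logarithmic factor is not claimed to be sharp. For Lipschitz maps, Halpern's iteration with resolvents approximated by an inner loop, in the manner of [8], needs only one logarithm. We do not know whether the factor can be removed for every modulus and every Banach space.
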